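\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Q}{\mathbb{Q}}

\begin{document}

\title{\bf Inference for Joint Quantile and Expected Shortfall Regression with More Covariates than Tail Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expected shortfall regression measures how covariates act on the tail of a response. Its effective sample size is the number $k=n\tau$ of observations in that tail, which in practice is often comparable to the number $p$ of covariates. For Gaussian covariates and exponential-type tails, we find the limiting distribution of the tail regression fit in closed form, whatever the ratio of $p$ to $k$. Break a stick of length $k$ at $p$ uniform points. The integer parts of the pieces add up to the number of observations beyond the fitted quantile, and the fractional parts are the rank scores of the interpolated observations. Given the pieces, the coefficients are explicit functions of gamma and chi-square variables and a uniform direction. The approximation holds in total variation, for fixed or growing $k$ and $p$, and allows treatment groups with unequal tail scales and unbalanced covariates. We deduce that the two-step estimator is inconsistent when $p/k\to\kappa>0$. The score test of Peng and Wang, with a least squares second step, nevertheless has nearly its nominal size for moderate $\kappa$ if the tail scales are equal, whereas its size tends to one if they differ. Finally, we propose a corrected test and confidence interval that remain valid under unequal scales, even when $p/k\to\infty$.
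\end{abstract}

\section{Introduction}\label{sec:intro}

Expected shortfall (ES) is the mean of an outcome beyond one of its tail quantiles. It is a standard measure of financial risk, and it is useful in clinical studies where a treatment acts mainly on the worst outcomes \citep{he2010}. In both settings the comparison of interest usually has to be adjusted for covariates.

The usual adjustment rests on a joint model for the conditional quantile and ES \citep{fissler2016,dimitriadis2019}. \citet{barendse2020} and \citet{peng2022} fit this model in two steps, starting from a quantile regression. \citet{peng2022} also developed a score test, and reported that it is robust to heterogeneity and does particularly well with many confounders. Their theory keeps the number of covariates $p$ and the tail probability $\tau$ fixed. Their simulations, however, have six covariates and as few as $k=n\tau=10$ expected tail observations. In such a setting the first step passes exactly through about as many observations as the tail contains. We ask what the procedure does when $p$ is comparable to $k$ or larger, and whether valid inference is still possible.

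Three lines of work come close to this question. \citet{he2023} proved asymptotic normality of the two-step estimator when $p^2=o(n)$ at a fixed level, so that $p^2=o(k)$, and \citet{zhang2025} allow more covariates under sparsity. Extremal quantile regression lets $\tau\to0$ with $p$ fixed \citep{smith1994,portnoy1999,knight2001,chernozhukov2005}. For bounded $k$ its limit is characterized as the minimizer of a functional of a Poisson process, and inference proceeds by subsampling or by simulating that minimizer \citep{chernozhukov2011}. Lastly, high-dimensional theory for Gaussian designs lets $p/n$ converge to a constant \citep{elkaroui2013,sur2019}. For quantile regression at a fixed level, it describes the limiting bias through a system of equations \citep{bai2021}. None of these results gives the sampling distribution of a tail regression when $p$ grows as fast as $k$.

Our main result is that this distribution has a closed form when the covariates are Gaussian and the tail is approximately exponential. A single construction, based on a randomly broken stick, covers bounded $k$ and $p$, proportional growth, and $p/k\to\infty$. To our knowledge the closed form is new even for fixed $k>1$ and fixed $p$, where it solves the Poisson minimization problem of \citet{chernozhukov2005} for this design.

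The result has three consequences for ES regression. First, if $p/k\to\kappa$ and the tail scale $\sigma$ is constant, only a fraction $\kappa/(e^\kappa-1)$ of the nominal tail lies beyond the fitted quantile, and the fitted upper tail ES is too small by $\sigma\log\{\kappa/(1-e^{-\kappa})\}$. Second, we obtain the limiting size of the score test. Under homogeneity, overfitting and noise in the variance estimator almost cancel, which offers an explanation for the good behavior seen by \citet{peng2022}. Under heterogeneity the size tends to one. Third, the bias can be removed using quantities that the first step already produces.

The proof starts from the finite sample density of regression quantiles \citep{koenker1978} and changes variables from the slope to the regression rank scores \citep{gutenbrunner1992}. It uses the fact that tilting a hyperplane through a Gaussian cloud with an exponential tail only translates the cloud. This invariance and the accompanying determinant weights are familiar from the Gaussian--Delaunay tessellation \citep{gusakova2022}, which corresponds to one group and $k\le1$. Related calculations for Delaunay mosaics of higher order appear in \citet{edelsbrunner2019}.

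Section \ref{sec:method} gives the distribution of the fit, the behavior of the score test, and the corrected procedure. Section \ref{sec:numerical} evaluates the limits numerically, and Section \ref{sec:conclusion} discusses their scope. All proofs are in the Appendix.

\section{Proposed Method}\label{sec:method}

\subsection{Joint regression model}\label{subsec:model}

We have $G$ independent random samples, for example the arms of a trial, of sizes $n_1,\dots,n_G$ with total $n$. For a subject $i$ in group $d=d(i)$, with covariates $\X_i\in\mathbb{R}^p$ and $p\ge1$, let
\begin{equation}\label{eq:model}
Y_i=q_d+\X_i'\beta+\sigma_d\epsilon_i,\qquad P(\epsilon_i>0\mid\X_i)=\tau,\qquad E(\epsilon_i\mid\epsilon_i>0,\X_i)=1 .
\end{equation}
Throughout, $\tau$ is the probability of the \emph{upper} tail. The conditional $(1-\tau)$th quantile is $q_d+\X'\beta$, and the conditional ES is $\theta_d+\X'\beta$ with $\theta_d=q_d+\sigma_d$. Thus both parts of the joint linear model are correctly specified. The groups are heterogeneous when the tail scales $\sigma_d>0$ differ. Everything except $G$ may depend on $n$. Write
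\[
k_d=n_d\tau,\qquad k=n\tau,\qquad m=k+p,\qquad c=\sum_{d}k_d/\sigma_d .
\]

The first step computes
\[
(\hat q_1,\dots,\hat q_G,\hat\beta)=\arg\min_{a,b}\sum_{i=1}^n\rho\big(Y_i-a_{d(i)}-\X_i'b\big),\qquad \rho(u)=u_+-\tau u,
\]
taking a minimizer with the smallest $\sum_da_d$ if there are several. Let $\hat u_i$ be the residuals, and let $\hat u_{d(j)}$ be the $j$th largest residual in group $d$. The regression rank scores are the dual solution $s\in[0,1]^n$, which satisfies
\begin{equation}\label{eq:dual}
s_i=I(\hat u_i>0)\ \text{ if }\hat u_i\ne0,\qquad \sum_{i:\,d(i)=d}s_i=k_d,\qquad \sum_{i=1}^n(s_i-\tau)\X_i=0 .
\end{equation}

The second step regresses $(\hat u_i)_+/\tau$ on the group indicators and $\X_i$ by least squares, giving coefficients $\hat\alpha_d,\hat\gamma$ and fitted values $\hat\phi_i$. The ES coefficients are estimated by $\hat\theta_d=\hat q_d+\hat\alpha_d$ and $\hat\beta^e=\hat\beta+\hat\gamma$. This is the estimator of \citet{barendse2020}, and it is that of \citet{peng2022} when their weight function $G_2^{(1)}$ is constant.

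We use the following assumptions.
\begin{enumerate}
\item[A1] In group $d$, $\X_i\sim N(\mu_d,\Sigma)$, with $\Sigma$ nonsingular.
\item[A2] The ratios $n_d/n$ and $\sigma_d/\sigma_{d'}$ are bounded away from zero.
\item[A3] In group $d$, $\epsilon_i$ has a conditional density $f_d(z\mid x)$. There are $\eta\ge0$ and $z_0>0$ such that, for all $x$ and $d$,
\[
\int_0^\infty|f_d(z\mid x)-\tau e^{-z}|\,dz\le\eta\tau,\qquad
|f_d(z\mid x)-\tau e^{-z}|\le\eta\tau e^{-2z}\quad(-z_0\le z\le0).
\]
\item[A4] As $n\to\infty$, $\ m^2/n\to0$, $\ \eta m^2/k\to0$ and $\{z_0-\log(m/k)\}/\sqrt{\log n}\to\infty$.
\end{enumerate}

Assumption A1 permits unbalanced covariates, and $\mu_d$ and $\Sigma$ need not be known. No sparsity is imposed on $\beta$. Assumption A3 is a second-order condition of the type used in extreme value theory. Below $-z_0$, the error distribution may depend on the covariates in any way.

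For exponential, Laplace, logistic or Gumbel errors independent of $\X$, A3 holds with $\eta=O(\tau)$ and $z_0=\log(1/\tau)-1$. Then A4 reduces to $(k+p)^2=o(n)$, which does not restrict $p/k$. For normal errors, $\eta=O\{1/\log(1/\tau)\}$ for every $z_0$, and A4 holds if $m^2=o(n)$ and $m^2/k=o(\log n)$.

\subsection{Distribution of the two-step estimator}\label{subsec:law}

We first construct the limit. The three sources of randomness below are independent, except that the distribution of $\chi$ depends on the sticks.

\medskip\noindent\emph{Sticks.} Take $G$ sticks of lengths $k_1,\dots,k_G$ and make $p$ independent cuts. Each cut selects stick $d$ with probability $k_d/(c\sigma_d)$, and then a uniform point on it. If stick $d$ receives $p_d$ cuts, it falls into $p_d+1$ pieces. Let $N_d$ be the sum of the integer parts of their lengths, and let $s_{d0},\dots,s_{dp_d}$ be the fractional parts, with mean $\bar s_d$. Put
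\begin{gather*}
L_d=N_d+p_d+1,\qquad M_d=L_d+p_d+1,\\
\|s\|^2=\sum_d\Big(N_d+\sum_js_{dj}^2\Big),\qquad \|s^\circ\|^2=\sum_{d}\sum_j(s_{dj}-\bar s_d)^2 .
\end{gather*}

\noindent\emph{Heights.} For each $d$, let $E_{d1},E_{d2},\dots$ be standard exponential variables, and let $\Gamma_{d1}<\Gamma_{d2}<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. The variables and the processes are mutually independent.

\medskip\noindent\emph{Slope.} Let $U$ be uniform on the unit sphere of $\mathbb{R}^p$. Independently, let $\chi^2$ be chi-square with $p+2$ degrees of freedom with probability $\|s^\circ\|^2/\|s\|^2$, and with $p$ degrees of freedom otherwise.

\medskip
Define the standardized slope error, and the error of the fitted quantile at the mean of group $d$, by
\[
B=\Sigma^{1/2}(\hat\beta-\beta),\qquad A_d=\hat q_d-q_d+\mu_d'(\hat\beta-\beta).
\]

\begin{theorem}\label{thm:law}
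Under Assumptions A1--A4, the data and the variables above can be defined on one probability space so that, with probability tending to one, the following hold for every $d$.
\begin{itemize}
\item[(i)] Group $d$ has exactly $p_d+1$ zero residuals, and their rank scores are $s_{d0},\dots,s_{dp_d}$.
\item[(ii)] It has exactly $N_d$ positive residuals, and they are $\sigma_dE_{d1},\dots,\sigma_dE_{dN_d}$.
\item[(iii)] The slope error is $B=c^{-1}\|s\|\,\chi\,U$.
\item[(iv)] For $L_d\le j\le M_d$,
\begin{equation}\label{eq:intercept}
A_d+\hat u_{d(j)}=\sigma_d\log\frac{k_d}{\Gamma_{dj}}+\frac{\|B\|^2}{2\sigma_d}.
\end{equation}
\end{itemize}
\end{theorem}

Since $\hat u_{d(L_d)}=0$, the case $j=L_d$ of \eqref{eq:intercept} gives the distribution of the intercepts. The statements are equalities, so the approximation holds in total variation. By (i) and (ii), $p_d$, $N_d$, $\|s\|$ and $\|s^\circ\|$ can be read from the fit, and we use the same symbols for their observed values.

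\begin{remark}
The $p$ degrees of freedom spent on the covariates are divided at random among the groups, and a group with a smaller tail scale pays more of them. With one group, the limit distribution has $E(N_1)=(p+1)\sum_{j\ge1}(1-j/k)_+^p$. For $k=10$ and $p=6$, about $6.85$ positive residuals remain on average.
\end{remark}

\begin{remark}\label{rem:collapse}
If every piece is shorter than one, there is no positive residual, and the fitted ES equals the fitted quantile. The largest spacing $D$ of $p$ uniform points on $(0,1)$ satisfies $P(pD-\log p\le x)\to\exp(-e^{-x})$ \citep{darling1953}. Hence, for $G=1$, $p\to\infty$ and $p/k-\log p\to x$, the second step collapses with probability tending to $\exp(-e^{-x})$. The threshold is therefore $p\sim k\log k$.
\end{remark}

We now let $p$ and $k$ grow in proportion.
\begin{enumerate}
\item[A5] $k\to\infty$ and $p/k\to\kappa\in(0,\infty)$. The $\sigma_d$ are fixed, and the ratios $n_d/n$ converge.
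\end{enumerate}
Define
\[
\pi(t)=\frac{t}{e^t-1},\qquad w_d=\lim\frac{k_d}{c\sigma_d},\qquad \kappa_d=\lim\frac{p}{c\sigma_d},\qquad \pi_d=\pi(\kappa_d).
\]

\begin{theorem}\label{thm:bias}
Under Assumptions A1--A5, we have, in probability,
\[
N_d/k_d\to\pi_d,\qquad \|B\|^2\to r^2=2\sum_dw_d\sigma_d^2(1-\pi_d),
\]
and the error of the fitted ES at the mean of group $d$ satisfies
\begin{equation}\label{eq:bias}
\hat\theta_d-\theta_d+\mu_d'(\hat\beta^e-\beta)\to b_d=\frac{r^2}{2\sigma_d}-\sigma_d\big\{\log(\kappa_d+\pi_d)+1-\pi_d\big\}.
\end{equation}
If all scales equal $\sigma$, then $b_d=-\sigma\log\{\kappa/(1-e^{-\kappa})\}$. If $\sigma_d>\sigma_{d'}$, then $b_d<b_{d'}$.
\end{theorem}

\subsection{Size of the score test}\label{subsec:score}

Let $G=2$. The treatment effect on the conditional ES is $\Delta=\theta_2-\theta_1$, and its two-step estimator is $\hat\Delta=\hat\theta_2-\hat\theta_1$. We test $H_0:\Delta=0$. Let $Z_i^*$ be the least squares residual of $I\{d(i)=2\}$ on $(1,\X_i)$, and let $\hat\psi$ be the sample variance of the nonnegative $\hat u_i$, zeros included. With a constant weight, the \textit{iid} version of the score statistic of \citet{peng2022} is $T_n$ below. For comparison, $T_n^{W}$ is the Wald statistic with the sandwich variance of \citet{he2023}:
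\[
T_n=\frac{\tau\big(\sum_iZ_i^{*2}\big)^2\hat\Delta^2}{\sum_iZ_i^{*2}\{\hat\psi+(1-\tau)\hat\phi_i^2\}},\qquad
T_n^W=\frac{\tau^2\big(\sum_iZ_i^{*2}\big)^2\hat\Delta^2}{\sum_iZ_i^{*2}\{(\hat u_i)_+-\tau\hat\phi_i\}^2}.
\]
Both are referred to the $\chi_1^2$ distribution. With $\pi=\pi(\kappa)$, let
\begin{align*}
V(\kappa)&=2\pi(2-\pi)+2(1-\pi)^3/\kappa,\\
W(\kappa)&=2e^{-\kappa}-e^{-2\kappa}+\pi^2+2\pi(1-\pi)(\kappa+\pi).
\end{align*}

\begin{theorem}\label{thm:score}
Suppose that Assumptions A1--A5 and $H_0$ hold, and that $\mu_1=\mu_2$.
\begin{itemize}
\item[(i)] If $\sigma_1=\sigma_2$, then $T_n\overset{d}{\to}\{V(\kappa)/W(\kappa)\}\chi_1^2$ and $T_n^W\overset{d}{\to}[V(\kappa)/\{2\pi(\kappa)\}]\chi_1^2$.
\item[(ii)] If $\sigma_1\ne\sigma_2$, then $T_n$ and $T_n^W$ tend to infinity in probability.
\end{itemize}
\end{theorem}

\begin{remark}
For small $\kappa$, the inflation factor of the sandwich test is $1+\kappa/2+O(\kappa^2)$, whereas $V/W=1+\kappa^2/4+O(\kappa^3)$. Overfitting shrinks both variance estimators. The estimator in $T_n$ also contains the noise in the second-step slopes, which is the last term of $W$, and this offsets the shrinkage to first order. The advantage thus comes from the variance estimator, and a Wald test with the same estimator shares it. Part (ii) is caused by the bias of $\hat\Delta$, and it occurs even in a randomized trial.
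\end{remark}

\subsection{Proposed corrected test}\label{subsec:corrected}

Theorem \ref{thm:law} suggests conditioning on the rank scores. The positive residuals may be too few to estimate $\sigma_d$, so we replace each zero residual by a normalized spacing just below the fit:
\[
\hat\sigma_d=\frac1{L_d}\bigg[\sum_{i:\,d(i)=d}(\hat u_i)_++\sum_{j=L_d}^{M_d-1}j\{\hat u_{d(j)}-\hat u_{d(j+1)}\}\bigg].
\]
For $G=2$, regard $c$ and $\zeta=1/\sigma_2-1/\sigma_1$ as functions of $\sigma=(\sigma_1,\sigma_2)$, and put
\[
h(\sigma)=\sum_{d=1}^2(-1)^d\sigma_d\Big(1+\log\frac{M_d}{k_d}\Big)-\frac{p\,\zeta\|s\|^2}{2c^2}.
\]
The sum is an extrapolation of the kind introduced by \citet{weissman1978}, and the last term removes the effect of the slope error. The corrected estimator is
\[
\tilde\Delta=\sum_{d=1}^2(-1)^d\{\hat q_d+\hat u_{d(M_d)}\}+h(\hat\sigma).
\]
Let $\delta=\|\Sigma^{-1/2}(\mu_2-\mu_1)\|$ measure the covariate imbalance, and let $\hat\delta$ be its sample version, based on the pooled within-group covariance. Define
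\[
v(\sigma,\delta)=\sum_{d=1}^2\sigma_d^2\bigg\{\frac1{M_d}+\frac1{L_d}\Big(\frac{\partial h}{\partial\sigma_d}\Big)^2\bigg\}+\frac{p\,\zeta^2\|s\|^4}{2c^4}+\frac{\delta^2\|s\|^2}{c^2},\qquad
\tilde T_n(\delta)=\frac{\tilde\Delta-\Delta}{v(\hat\sigma,\delta)^{1/2}}.
\]

\begin{theorem}\label{thm:corrected}
Suppose that Assumptions A1--A4 hold.
\begin{itemize}
\item[(i)] If $k+p\to\infty$ and $\delta$ is bounded, then $\tilde T_n(\hat\delta)\overset{d}{\to}N(0,1)$, and
\[
v(\hat\sigma,\hat\delta)^{1/2}=O_p\bigg(\sigma_1\,\frac{1+\log(1+p/k)}{\sqrt{k+p}}\bigg).
\]
\item[(ii)] Under the limit law of Theorem \ref{thm:law}, the distribution of $|\tilde T_n(\delta)|$ given the counts and rank scores depends on the parameters only through $\delta$ and $\varrho=\sigma_2/\sigma_1$. Let $t_\alpha(\varrho,\delta)$ be its $(1-\alpha)$th quantile. Then $P\{|\tilde T_n(\delta)|\le t_\alpha(\varrho,\delta)\}\to1-\alpha$, whether or not $k$ and $p$ grow.
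\end{itemize}
\end{theorem}

Part (i) gives the 95\% interval $\tilde\Delta\pm1.96\,v(\hat\sigma,\hat\delta)^{1/2}$. It requires one quantile regression and has no tuning parameter. It remains valid beyond the collapse in Remark \ref{rem:collapse}, where the tail approximation A3 carries the inference.

Part (ii) is meant for small $k$ and $p$ in a randomized trial, where $\delta=0$. Under homogeneity, $t_\alpha(1,0)$ is an asymptotically exact critical value. Otherwise, the supremum of $t_\alpha(\varrho,0)$ over any set containing the true ratio is valid. These quantiles can be simulated without refitting the regression.

\section{Numerical Illustration}\label{sec:numerical}

Table \ref{tab:size} evaluates the limits in Theorem \ref{thm:score}(i). Its entries come from the formulas, not from simulation. Under homogeneity, the score test is close to its nominal level even with three times as many covariates as tail observations, and it breaks down for larger ratios. The size of the sandwich test has already doubled at $\kappa=0.8$.

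\begin{table}[ht]
\centering
\caption{Limiting fraction of the tail beyond the fit, and limiting type I error (percentage) at the nominal level of 5\%, when $\sigma_1=\sigma_2$.}\label{tab:size}
\medskip
\begin{tabular}{lccccccc}
\hline
$\kappa=\lim p/(n\tau)$ & 0.4 & 0.8 & 2 & 3 & 4 & 6 & 8\\
\hline
$\pi(\kappa)$ & 0.813 & 0.653 & 0.313 & 0.157 & 0.075 & 0.015 & 0.003\\
Score test & 5.2 & 5.5 & 5.3 & 5.2 & 6.5 & 17.4 & 42.1\\
Sandwich test & 7.4 & 10.1 & 18.7 & 26.7 & 36.0 & 58.2 & 77.8\\
\hline
\end{tabular}
\end{table}

In the homogeneous Scenario 3 of \citet{peng2022}, $p/k$ lies between $0.15$ and $0.6$, and the reported sizes of the \textit{iid} score test lie between 4.0\% and 8.5\%. The comparison is only qualitative, because their covariates are not all Gaussian and their weight is not constant.

For an example with heterogeneity, take equal group sizes, $\mu_1=\mu_2$, $(\sigma_1,\sigma_2)=(1,2)$ and $\kappa=0.75$. Then \eqref{eq:bias} gives $b_2-b_1\approx-0.35$. If the groups share the same quantile, the true effect is $\Delta=1$, but the two-step estimator converges to about $0.65$. The corrected estimator is consistent, and its test has limiting size 5\% in all of these cases.

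\section{Conclusion}\label{sec:conclusion}

We obtained a closed-form distribution theory for tail regression in which the covariates may outnumber the tail observations. It gives the bias of the two-step ES estimator and shows when the score test can be trusted. It also yields a correction that is valid under unequal tail scales and unbalanced covariates.

The closed form depends on Gaussian covariates and an exponential-type tail whose scale is constant within groups. We have not proved that the limits in Theorems \ref{thm:bias} and \ref{thm:score} extend to other designs, and we do not claim that the corrected interval is the shortest possible. Polynomial tails, scales that vary with a continuous covariate, and nonconstant second-step weights need further work.

\section{Appendix}\label{sec:appendix}

\subsection{Preliminary reductions}

Both steps are equivariant. We may therefore take $q_d=0$, $\beta=0$ and $\sigma_1=1$, and replace $\X_i$ by $x_i=\Sigma^{-1/2}(\X_i-\mu_{d(i)})$, which has the standard normal density $\varphi$. The first-step coefficients are then $(A_1,\dots,A_G,B)$, and $c$ is of order $k$. The letter $C$ denotes a constant that does not depend on $n$.

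Replacing $f_d(z\mid x)$ by $\tau e^{-z}$ for $z>0$ preserves its total mass, by \eqref{eq:model}. It changes the law of the sample by at most $\eta k\to0$ in total variation, so we make this replacement. With $F_d$ the conditional distribution function, we then have, for all $z\ge-z_0$,
\begin{equation}\label{eq:tail}
f_d(z\mid x)\ge\tau e^{-z}(1-\eta e^{-z}),\qquad 1-F_d(z\mid x)\le\tau e^{-z}(1+\eta e^{-z}).
\end{equation}

\subsection{Proofs of Theorems}

The proof of Theorem \ref{thm:law} uses three lemmas.

\begin{lemma}\label{lem:stick}
Given $p_d$, the vector $(N_d,s_{d1},\dots,s_{dp_d})$ has density $(p_d+N_d)!/(N_d!\,k_d^{p_d})$ on the set where $s_{d1},\dots,s_{dp_d}$ and $s_{d0}=k_d-N_d-\sum_{j\ge1}s_{dj}$ lie in $[0,1)$. Under A2,
\begin{equation}\label{eq:orders}
M_d\le4m,\qquad m/L_d=O_p(1),\qquad k^2/(Cm)\le\|s\|^2=O_p(k^2/m).
\end{equation}
\end{lemma}

\begin{proof}
The lengths of the last $p_d$ pieces have constant density $p_d!/k_d^{p_d}$. There are $\binom{p_d+N_d}{p_d}$ ways to choose $p_d+1$ integer parts with sum $N_d$, which gives the density.

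The bound on $M_d$ follows from $N_d\le k_d$. Next, $L_d\ge\max(k_d,p_d+1)$, and $E\{1/(p_d+1)\}\le C/p$ because $p_d$ is binomial with success probability bounded away from zero. At most $\sum_dL_d$ scores are nonzero, and they sum to $k$, so the Cauchy--Schwarz inequality gives the lower bound on $\|s\|^2$. Finally, a piece of length $t$ contributes at most $\min(t,t^2)$ to $\|s\|^2$. Given $p_d$, the squared lengths on stick $d$ have expected sum $2k_d^2/(p_d+2)$. Hence $E\|s\|^2\le C\min(k,k^2/p)$.
\end{proof}

For the next lemma, fix disjoint index sets $H_d$ of sizes $p_d+1$, with $\sum_dp_d=p$ and union $H$. For $g_1,\dots,g_n\in\mathbb{R}^p$, let $J$ be the absolute determinant of the square matrix whose rows consist of the group indicators and $g_i'$, for $i\in H$. Equivalently, $J$ is the absolute determinant of the $p$ differences between the $g_i$ and the first vector of their own set $H_d$. In particular, $J$ is unchanged if each group is translated.

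Given scores $s_1,\dots,s_n$, whose values on $H_d$ are the $s_{dj}$, put
\[
S=\sum_{i=1}^n(s_i-\tau)g_i,\qquad \nu=\sum_{i=1}^n(s_i-\tau)^2 .
\]

\begin{lemma}\label{lem:det}
Let the $g_i$ be independent standard normal vectors under $\Q_0$. Then $J^2/\{p!\prod_d(p_d+1)\}$ is the density with respect to $\Q_0$ of a probability $\Q_1$, which has the following properties.
\begin{itemize}
\item[(i)] If $\xi$ is a function of the $g_i$ with $i\notin H$ and of two fixed linear combinations of all the $g_i$, then $E_{\Q_1}|\xi|\le(6E_{\Q_0}\xi^2)^{1/2}$.
\item[(ii)] Under $\Q_1$, $S$ is spherically symmetric. The law of $\|S\|^2/\nu$ is the mixture of $\chi^2_{p+2}$ and $\chi_p^2$ with weight $\|s^\circ\|^2/\nu$ on the former.
\end{itemize}
\end{lemma}

\begin{proof}
Let the rows of the $p\times p$ matrix $Z$ be any orthonormal system of within-group contrasts of $(g_i)_{i\in H}$. Under $\Q_0$, $Z$ has independent standard normal entries. It is independent of the sums over the $H_d$ and of the vectors outside $H$, and $J^2=\det(Z)^2\prod_d(p_d+1)$. By Gram--Schmidt orthogonalization, $\det(Z)^2$ is a product of $p$ factors. The $j$th depends on the first $j$ rows and is $\chi^2_{p-j+1}$ given the preceding rows. Thus $E_{\Q_0}\det(Z)^2=p!$.

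For (i), choose the contrasts so that the two combinations involve $Z$ only through its first two rows. Integrating out the other rows leaves a density with second moment $(p+2)(p+1)/\{p(p-1)\}\le6$ if $p\ge2$. If $p=1$, the second moment is $3$. Now apply the Cauchy--Schwarz inequality.

For (ii), choose the contrasts so that $S$ involves $Z$ only through $\|s^\circ\|Z_1$, where $Z_1$ is the first row. The density of $S$ relative to $N(0,\nu I)$ is then
\[
\frac{E_{\Q_0}(\|Z_1\|^2\mid S)}{p}=1-\frac{\|s^\circ\|^2}{\nu}+\frac{\|s^\circ\|^2}{\nu}\cdot\frac{\|S\|^2}{p\nu}.
\]
Multiplying the $\chi_p^2$ density at $t$ by $t/p$ gives the $\chi_{p+2}^2$ density.
\end{proof}

Call a sample \emph{regular} if there are sets $H_d$ of $p_d+1$ observations from group $d$, with $\sum_dp_d=p$, that have three properties.
\begin{itemize}
\item The design matrix on $H$ is nonsingular.
\item The fit that interpolates $H$ leaves the other residuals nonzero and distinct.
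\item The scores determined by \eqref{eq:dual} lie in $(0,1)$ on $H_d$ when $p_d\ge1$, and in $[0,1)$ when $p_d=0$.
\end{itemize}
This fit is a minimizer, because \eqref{eq:dual} is the subgradient condition. By complementary slackness, any other minimizer also interpolates the points with $0<s_i<1$, so it has the same slope. Its residuals are nonpositive where $s_i=0$, so its intercepts are no smaller. Thus the interpolating fit is our estimator, and $H$ is unique.

In a regular sample, let $K_d$ index the $M_d$ largest residuals of group $d$, and let $R_d$ index the rest. Relabel each group in four blocks: $H_d$, the positive residuals, the negative residuals in $K_d$, and $R_d$. Order the third block by decreasing residual and each of the others at random. Define $E_{dj}$ and $\Gamma_{dj}$, $L_d\le j\le M_d$, from the data through Theorem \ref{thm:law}(ii) and \eqref{eq:intercept}, and put
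\[
g_i=x_i+B/\sigma_d\quad(i\in K_d),\qquad g_i=x_i\quad(i\in R_d).
\]
The last equation of \eqref{eq:dual} becomes
\begin{equation}\label{eq:B}
B=S/\tilde c,\qquad \tilde c=\sum_d(k_d-\tau M_d)/\sigma_d .
\end{equation}
Since $\nu=\|s\|^2-k\tau$, the deterministic bounds in \eqref{eq:orders} give
\begin{equation}\label{eq:close}
\tilde c/c=1+O(m/n),\qquad \nu/\|s\|^2=1+O(m/n).
\end{equation}

Let $\Omega$ collect the counts, the scores, the $E_{dj}$, the $\Gamma_{dj}$ and the $g_i$. It determines $B$, the $A_d$, the $x_i$, and
\[
z_i=(A_d+B'x_i+\hat u_i)/\sigma_d\quad(i\in K_d),\qquad z_i=\{A_d+B'x_i+\hat u_{d(M_d)}\}/\sigma_d\quad(i\in R_d).
\]
Let $\Q$ be the law of $\Omega$ under which the sticks and heights are generated as in Section \ref{subsec:law} and, given these, the $g_i$ have law $\Q_1$.

\begin{lemma}\label{lem:density}
For large $n$, the measure $P(\text{the sample is regular},\ \Omega\in\cdot\,)$ has density with respect to $\Q$ equal to
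\[
\mathcal{R}=\Big(\frac c{\tilde c}\Big)^p\prod_d\bigg\{\frac{n_d!}{(n_d-M_d)!\,n_d^{M_d}}\cdot\prod_{i\in K_d}\frac{f_d(z_i\mid x_i)}{\tau e^{-z_i}}\cdot e^{\Gamma_{dM_d}}\prod_{i\in R_d}F_d(z_i\mid x_i)\bigg\}.
\]
\end{lemma}

\begin{proof}
Fix the counts. Replace the responses on $H$ by $(A_1,\dots,A_G,B)$, with Jacobian $J$. Replace the other responses in $K_d$ by $r_i=\hat u_i/\sigma_d$, and integrate out the responses in $R_d$. After counting the assignments of observations to blocks, we obtain the density
\begin{equation}\label{eq:KB}
J\prod_d\bigg\{\frac{n_d!\,\sigma_d^{-(p_d+1)}}{(p_d+1)!\,N_d!\,(n_d-M_d)!}\prod_{i\in K_d}\varphi(x_i)f_d(z_i\mid x_i)\prod_{i\in R_d}\varphi(x_i)F_d(z_i\mid x_i)\bigg\}
\end{equation}
on the set where the scores are admissible and the $r_i$ have the required signs and order.

Write $\Lambda_d=\Gamma_{dL_d}=k_d\exp\{-A_d/\sigma_d+\|B\|^2/(2\sigma_d^2)\}$, and put $r_i=0$ on $H$. Completing the square gives
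\begin{equation}\label{eq:square}
\varphi(x_i)\,\tau e^{-z_i}=n_d^{-1}\Lambda_de^{-r_i}\varphi(g_i)\qquad(i\in K_d).
\end{equation}

We now change variables twice. First hold $B$ fixed. The map $x_i\mapsto g_i$ has unit Jacobian and preserves $J$. Also $|dA_d|=\sigma_d\,d\Lambda_d/\Lambda_d$, and each negative residual in $K_d$ satisfies $\Lambda_de^{-r_i}|dr_i|=d\Gamma_{dj}$ for the corresponding $j$.

Next hold the new variables fixed, and replace $B$ by the $p$ free scores $s_{dj}$, $j\ge1$. By \eqref{eq:B}, $B$ is an affine function of these scores, whose coefficients are the within-group differences of the $g_i$ divided by $\tilde c$. The Jacobian is therefore $J/\tilde c^{\,p}$.

Substituting \eqref{eq:square} and these Jacobians into \eqref{eq:KB}, and using $L_d-1=p_d+N_d$, we find that the density of $\Omega$ is $\mathcal{R}$ times
\begin{align*}
&\bigg\{p!\prod_d\frac{1}{p_d!}\Big(\frac{k_d}{c\sigma_d}\Big)^{p_d}\bigg\}
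\times\prod_d\frac{(p_d+N_d)!}{N_d!\,k_d^{p_d}}\\
&\qquad\times\prod_d\bigg\{\frac{\Lambda_d^{L_d-1}e^{-\Gamma_{dM_d}}}{(L_d-1)!}\prod_{j\le N_d}e^{-E_{dj}}\bigg\}
\times\frac{J^2\prod_i\varphi(g_i)}{p!\prod_d(p_d+1)}.
\end{align*}
The four factors are the multinomial probability of the cuts, the density in Lemma \ref{lem:stick}, the density of the heights, and the density of $\Q_1$. Up to null sets, the constraints on the scores and residuals describe exactly their supports.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
By Lemma \ref{lem:density}, the data can be coupled with a draw from $\Q$ so that the sample is regular and the two values of $\Omega$ agree with probability $E_\Q\min(\mathcal{R},1)$. We show that $\mathcal{R}\ge1-o_p(1)$ under $\Q$. We have $\tilde c\le c$, and the factorial ratio in $\mathcal{R}$ is at least $1-M_d^2/n_d\to1$. Two products remain.

By \eqref{eq:orders}, we may condition on the sticks and assume that $\|s\|^2\le Ck^2/m$. Then $\nu/\tilde c^{\,2}\le C/m$, so $\|B\|=O_p(1)$ under both $\Q_0$ and $\Q_1$. Moreover, $\Gamma_{dM_d}=O_p(m)$.

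\emph{The product over $K_d$.} A chi-square tail bound and Lemma \ref{lem:det}(i) give $\max_{i\in K_d}\|g_i\|^2=O_p(m)$. Write
\[
\tilde c\,B'g_i=(s_i-\tau)\|g_i\|^2+g_i'\sum_{j\ne i}(s_j-\tau)g_j .
\]
Fix $C_0$ and suppose that $\|g_i\|^2\le C_0m$. After division by $\tilde c$, the first term is at least $-Cm/n$. Under $\Q_0$ and given $g_i$, the second is centered normal with bounded variance. Consequently, for all $\lambda\ge0$,
\[
E\big\{e^{-\lambda B'g_i}I(\|g_i\|^2\le C_0m)\big\}\le e^{C(1+\lambda^2)}
\]
under $\Q_0$. By Lemma \ref{lem:det}(i), the same holds under $\Q_1$ with a larger $C$. Markov's inequality now gives
\[
\sum_{i\in K_d}e^{-B'g_i/\sigma_d}=O_p(m),\qquad \min_{i\in K_d}B'g_i\ge-O_p(\sqrt{\log n}).
\]
By \eqref{eq:intercept},
\[
e^{-z_i}\le\frac{\Gamma_{dM_d}}{k_d}\exp\Big(-\frac{B'g_i}{\sigma_d}+\frac{\|B\|^2}{2\sigma_d^2}\Big)\qquad(i\in K_d).
\]
Thus $\sum_{K_d}e^{-z_i}=O_p(m^2/k)$, and by A4 all these $z_i$ exceed $-z_0$ with probability tending to one. By \eqref{eq:tail}, the product is at least $1-O_p(\eta m^2/k)$.

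\emph{The product over $R_d$.} For $i\in R_d$,
\[
\tau e^{-z_i}=\frac{\Gamma_{dM_d}}{n_d}\,\omega_i,\qquad \omega_i=\exp\Big(-\frac{B'g_i}{\sigma_d}-\frac{\|B\|^2}{2\sigma_d^2}\Big).
\]
Under $\Q_0$ and given $S$, the projections $g_i'S/\|S\|$ are jointly distributed as
\[
\xi_i+\frac{s_i-\tau}{\nu}\Big\{\|S\|-\sum_j(s_j-\tau)\xi_j\Big\},
\]
where the $\xi_j$ are independent standard normal variables. On $R_d$ we have $s_i=0$, so the second term is a common shift of order $O_p(\tau\sqrt{p/\nu})=O_p(m/n)$. Without this shift, the $\omega_i$ are conditionally independent lognormal variables with mean one. Since $\|B\|=O_p(1)$ and $m/n=o(n^{-1/2})$,
\[
\frac1{n_d}\sum_{R_d}\omega_i=1+O_p(n^{-1/2}),\qquad \frac1{n_d}\sum_{R_d}\omega_i^2=O_p(1),\qquad \min_{R_d}B'g_i\ge-O_p(\sqrt{\log n}).
\]
These statements involve only $S$ and vectors outside $H$, so they also hold under $\Q_1$. Again all the $z_i$ exceed $-z_0$ with probability tending to one. The numbers $y_i=\tau e^{-z_i}(1+\eta e^{-z_i})$ satisfy
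\[
\sum_{R_d}y_i=\Gamma_{dM_d}+O_p\big(m/\sqrt n+\eta m^2/k\big),\qquad \sum_{R_d}y_i^2=o_p(1).
\]
By \eqref{eq:tail} and the inequality $1-y\ge e^{-y-y^2}$ for $0\le y\le1/2$, we obtain $e^{\Gamma_{dM_d}}\prod_{R_d}F_d(z_i\mid x_i)\ge1-o_p(1)$.

This establishes the coupling, and with it (i), (ii) and (iv). Given the sticks, $B=S/\tilde c$ is independent of the heights, and its law is given by Lemma \ref{lem:det}(ii). By \eqref{eq:close}, its scale differs from that in (iii) by a factor $1+O(m/n)$, and its mixing weight differs by $O(m/n)$. The Kullback--Leibler divergence of $\lambda\chi_j^2$ from $\chi_j^2$ is $j(\lambda-1-\log\lambda)/2$. Hence the two conditional laws are $O(\sqrt p\,m/n)=o(1)$ apart in total variation, and a further coupling gives (iii).
\end{proof}

In the remaining proofs we work on the event where these couplings succeed.

\begin{proof}[Proof of Theorem \ref{thm:bias}]
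Represent the lengths of the pieces of stick $d$ as $\xi_{dj}/t_d$, $0\le j\le p_d$, where the $\xi_{dj}$ are independent standard exponential variables and $t_d=\sum_j\xi_{dj}/k_d$. Both $p_d/k_d$ and $t_d$ converge in probability to $\kappa_d$.

A piece of length $y$ contributes $\lfloor y\rfloor$ to $N_d$ and $e(y)=\lfloor y\rfloor+(y-\lfloor y\rfloor)^2$ to $\|s\|^2$. Both functions are nondecreasing, and $e$ is continuous with derivative $2(y-\lfloor y\rfloor)$ off the integers. For a standard exponential $\xi$,
\[
E\lfloor\xi/t\rfloor=\frac{\pi(t)}t,\qquad E\,e(\xi/t)=\int_0^\infty2(y-\lfloor y\rfloor)e^{-ty}\,dy=\frac{2\{1-\pi(t)\}}{t^2}.
\]
Monotonicity and the law of large numbers give
\begin{equation}\label{eq:lln}
N_d/k_d\to\pi_d,\qquad \|s\|^2=\sum_d2k_d(1-\pi_d)/\kappa_d+o_p(k).
\end{equation}
Therefore $\|B\|^2=p\|s\|^2c^{-2}\{1+o_p(1)\}\to r^2$. Also $\Gamma_{dL_d}/k_d\to\kappa_d+\pi_d$, and $E_{d+}=\sum_{j\le N_d}E_{dj}$ satisfies $E_{d+}/k_d\to\pi_d$.

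The group means satisfy $\|\bar x_d\|=O_p(\sqrt{p/n})$, and the within-group sample covariance matrices converge to $I$ in operator norm, since $p^2/n\to0$. Hence
\begin{equation}\label{eq:gamma}
\hat\gamma=\{I+o_p(1)\}\bigg\{\frac1k\sum_i(\hat u_i)_+g_i-\frac{\sum_dE_{d+}}{k}B+o_p(1)\bigg\},
\end{equation}
with remainders measured in norm. The first sum involves only vectors outside $H$, which are standard normal and independent of the heights. Thus $\|\hat\gamma\|=O_p(1)$. As $pk/n\to0$,
\begin{equation}\label{eq:alpha}
\hat\alpha_d=\sigma_dE_{d+}/k_d-\bar x_d'\hat\gamma=\sigma_dE_{d+}/k_d+o_p(k^{-1/2}).
\end{equation}
The left side of \eqref{eq:bias} is $A_d+\hat\alpha_d-\sigma_d$, so \eqref{eq:bias} follows from \eqref{eq:intercept}. With equal scales, $\kappa_d=\kappa$ and $r^2=2\sigma^2\{1-\pi(\kappa)\}$, and the stated formula follows from $t+\pi(t)=t/(1-e^{-t})$.

Finally, $a=\sigma_d\kappa_d$ does not depend on $d$, and
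\[
b_d=\frac{r^2\kappa_d}{2a}-a\,\frac{\log(\kappa_d+\pi_d)}{\kappa_d}-a\,\frac{1-\pi_d}{\kappa_d}.
\]
The function $\{1-\pi(t)\}/t$ is the mean of the density proportional to $e^{-ty}$ on $(0,1)$, so it is decreasing. It is also the derivative of $\log\{t+\pi(t)\}$, which vanishes at zero, so $\log\{t+\pi(t)\}/t$ is decreasing too. Thus $b_d$ is strictly increasing in $\kappa_d=a/\sigma_d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:score}]
Since $\mu_1=\mu_2$, the slope in the regression that defines $Z_i^*$ has norm $O_p(\sqrt{p/n})$. Also $\max_i\|x_i\|=O_p(\sqrt{p+\log n})$. Hence, uniformly in $i$,
\begin{equation}\label{eq:Z}
Z_i^*=I\{d(i)=2\}-n_2/n+o_p(1),\qquad \tau\sum_iZ_i^{*2}=\frac{1+o_p(1)}{1/k_1+1/k_2}.
\end{equation}
The average of $\hat\phi_i^2$ over group $d$ is $\sigma_d^2\pi_d^2+\|\hat\gamma\|^2+o_p(1)=O_p(1)$. It follows that the sum of $\{(\hat u_i)_+-\tau\hat\phi_i\}^2$ over group $d$ is $2\pi_d\sigma_d^2k_d+o_p(k)$. Moreover, $\hat\psi=O_p(1)$. If $\sigma_1\ne\sigma_2$, Theorem \ref{thm:bias} gives $\hat\Delta\to b_2-b_1\ne0$, and (ii) follows.

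Now let $\sigma_1=\sigma_2=1$, and write $\pi=\pi(\kappa)$ and $\ell=\kappa+\pi$. Among the nonnegative residuals, the fraction that are positive tends to $\pi/\ell=e^{-\kappa}$. Therefore $\hat\psi\to2e^{-\kappa}-e^{-2\kappa}$. By \eqref{eq:B} and \eqref{eq:gamma},
\[
\hat\gamma=k^{-1}\sum_i\{(\hat u_i)_+-\pi(s_i-\tau)\}g_i+o_p(1).
\]
Given the sticks and heights, this is a fixed linear combination of the $g_i$. The law of large numbers under $\Q_0$, Lemma \ref{lem:det}(i) and \eqref{eq:lln} give
\[
\|\hat\gamma\|^2\to\kappa\{2\pi-2\pi^2+2\pi^2(1-\pi)/\kappa\}=2\pi(1-\pi)\ell .
\]
So $\hat\psi+(1-\tau)\hat\phi_i^2$ has average $W(\kappa)+o_p(1)$ in each group. By \eqref{eq:Z}, it remains to prove that
\begin{equation}\label{eq:clt}
(1/k_1+1/k_2)^{-1/2}\hat\Delta\overset{d}{\to}N\{0,V(\kappa)\}.
\end{equation}

By \eqref{eq:intercept} and \eqref{eq:alpha}, the slope error cancels, and
\[
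\hat\Delta=D_2-D_1+o_p(k^{-1/2}),\qquad D_d=E_{d+}/k_d-\log(\Gamma_{dL_d}/k_d).
\]
Put $\hat\kappa_d=(p_d+1)/k_d$ and $\lambda=e^\kappa/(e^\kappa-1)^2=\pi\ell/\kappa^2$. The functions $\xi\mapsto\lfloor\xi/t\rfloor$, $\kappa/2\le t\le2\kappa$, are monotone in $t$, and their $L_2$ increments are $O(|t-t'|^{1/2})$. They have polynomial bracketing numbers, so their empirical process is asymptotically equicontinuous \citep[Theorem 19.5 and Lemma 19.24]{vdv1998}. Their mean $1/(e^t-1)$ has derivative $-\lambda$ at $\kappa$. Expanding $N_d=\sum_j\lfloor\xi_{dj}/t_d\rfloor$ gives
\[
N_d-k_d\pi(\hat\kappa_d)=\sum_{j=0}^{p_d}\big\{\lfloor\xi_{dj}/\kappa\rfloor-\pi/\kappa-\kappa\lambda(\xi_{dj}-1)\big\}+o_p(\sqrt k).
\]
The integer part of $\xi/\kappa$ is geometric with variance $\lambda$, and it is independent of the fractional part. Its covariance with $\xi$ is therefore $\kappa\lambda$, and each summand has variance $\lambda(1-\kappa^2\lambda)$.

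Let $u(t)=\pi(t)-\log\{t+\pi(t)\}$, so that $u'(\kappa)=-(1+\pi\ell-2\pi)/\kappa$. Then
\[
D_d=u(\hat\kappa_d)+\Big(1-\frac1\ell\Big)\Big\{\frac{N_d}{k_d}-\pi(\hat\kappa_d)\Big\}-\frac{\Gamma_{dL_d}-L_d}{\ell k_d}+\frac{E_{d+}-N_d}{k_d}+o_p(k^{-1/2}).
\]
By the binomial central limit theorem, $\hat\kappa_2-\hat\kappa_1$ is asymptotically centered normal with variance $\kappa(1/k_1+1/k_2)$. Conditioning first on the $p_d$ and then on the sticks shows that the last three terms are asymptotically normal. They are asymptotically independent of one another, across groups, and of the $\hat\kappa_d$. This proves \eqref{eq:clt} with variance
\[
\frac{(1+\pi\ell-2\pi)^2}{\kappa}+\Big(1-\frac1\ell\Big)^2\frac{\pi\ell(1-\pi\ell)}{\kappa}+\frac1\ell+\pi .
\]
After multiplication by $\kappa=\ell-\pi$, both this expression and $V(\kappa)$ become $2(1-\pi)+2\pi(2-\pi)(\ell-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:corrected}]
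Condition on the sticks. By \eqref{eq:intercept}, the spacing terms in $\hat\sigma_d$ equal $\sigma_dj\log(\Gamma_{d,j+1}/\Gamma_{dj})$. For $j<M_d$, the variables $j\log(\Gamma_{d,j+1}/\Gamma_{dj})$ are independent standard exponential variables, independent of $\Gamma_{dM_d}$ \citep{renyi1953}. Hence $L_d\hat\sigma_d/\sigma_d$ is gamma with shape $L_d$, and $\hat\sigma_1,\hat\sigma_2,\Gamma_{1M_1},\Gamma_{2M_2}$ and $B$ are independent.

Let $\boldsymbol\delta=\Sigma^{-1/2}(\mu_2-\mu_1)$. In the original coordinates, $\hat q_2-\hat q_1=q_2-q_1+A_2-A_1-\boldsymbol\delta'B$. Substituting \eqref{eq:intercept} gives
\begin{equation}\label{eq:pivot}
\tilde\Delta-\Delta=\sum_{d=1}^2(-1)^d\sigma_d\log\frac{M_d}{\Gamma_{dM_d}}+h(\hat\sigma)-h(\sigma)+\frac\zeta2\Big(\|B\|^2-\frac{p\|s\|^2}{c^2}\Big)-\boldsymbol\delta'B .
\end{equation}
Multiplying both scales by a constant multiplies \eqref{eq:pivot} and $v(\hat\sigma,\delta)^{1/2}$ by that constant. Since $B$ is spherically symmetric, the conditional law of $\tilde T_n(\delta)$ depends on the parameters only through $\varrho$ and $\delta$. This law is continuous, because $\Gamma_{1M_1}$ has a density and appears only in the numerator. Part (ii) now follows from Theorem \ref{thm:law}.

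For (i), take $\sigma_1=1$. By \eqref{eq:orders}, we may assume that $L_d\ge m/C$ and $\|s\|^2/c^2\le C/m$. The first part of $h$ is linear in $\sigma$, and the second has bounded first and second derivatives near the true value. Therefore
\begin{equation}\label{eq:vorder}
\frac{1+\|\nabla h(\sigma)\|^2}{Cm}\le v(\sigma,\delta)\le\frac{C\{1+\log(m/k)\}^2}{m}.
\end{equation}
Linearizing the logarithms in \eqref{eq:pivot} and $h(\hat\sigma)-h(\sigma)$ leaves a remainder of order $O_p(1/m)$, which is negligible by \eqref{eq:vorder}. The central limit theorem for gamma variables shows that the linear terms are asymptotically normal, with variance equal to the first sum in $v(\sigma,\delta)$.

For the terms in $B$, pass to a subsequence on which $p$ either diverges or is bounded. In the first case, $\chi^2_{p+2}$ and $\chi_p^2$ merge in total variation. In the second, $k\to\infty$ and $\|s^\circ\|^2/\|s\|^2\le C/k\to0$. In either case we may take $B\sim N(0,\|s\|^2c^{-2}I)$.

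Choose the first coordinate axis along $\boldsymbol\delta$. Then $\boldsymbol\delta'B$ is normal, and its variance is the last term of $v$. The square of the first coordinate is $O_p(1/m)$, and the other coordinates are independent of it. If $p\to\infty$, their contribution to \eqref{eq:pivot} is asymptotically normal with variance $p\zeta^2\|s\|^4/(2c^4)$. If $p$ is bounded, their contribution is $O_p(1/m)$ and this variance term is $O(m^{-2})$. Thus $(\tilde\Delta-\Delta)/v(\sigma,\delta)^{1/2}\overset{d}{\to}N(0,1)$.

Finally, $\hat\sigma-\sigma$, $\nabla h(\hat\sigma)-\nabla h(\sigma)$ and $\hat\delta-\delta$ are all $o_p(1)$. With the lower bound in \eqref{eq:vorder}, this gives $v(\hat\sigma,\hat\delta)/v(\sigma,\delta)\to1$ in probability. The upper bound in \eqref{eq:vorder} gives the stated order.
\end{proof}

\end{document}
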